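\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Counting the simple orbits of random geometric graphs on the circle
without integration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the formulas of Nyberg, Gross and Bassler for
the expected numbers of integer Laplacian eigenvalues that simple orbits
produce in a random geometric graph. The graph has $N\ge3$ uniform vertices on
a circle of length one and connection radius $r$. The surroundings of a vertex
are recorded as a random word, and each orbit formula follows by changing the
first letter of that word. This gives the total counts and their resolution by
eigenvalue, for Type-I orbits when $r\le1/3$ and for Type-II orbits when
$r\le1/4$. In the latter range the formula for the extra zero eigenvalues is
also recovered, under an explicit counting convention. The extensive limits
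follow, as does the limiting Type-I fraction $1/3$ for every fixed $0<r<1/2$.
\end{abstract}
\maketitle

Local symmetries of a network leave a mark on its spectrum, because vertices
that can be interchanged support eigenvectors that vanish everywhere
else~\cite{redundancy}. Such vertices are common in random geometric graphs
(RGGs)~\cite{penrose}, where points that lie close together tend to have the
same neighbors. Blackwell, Edmondson-Jones and Jordan traced a peak at $-1$ in
the adjacency spectrum to them~\cite{bej}. Nyberg, Gross and Bassler found
exact formulas for the expected numbers of Laplacian eigenvalues that they
produce on the circle, and deduced that these make up a third of the spectrum
of a large dense graph~\cite{ngb}. Later studies have addressed level
statistics~\cite{dgk}, the role of dimension~\cite{dk}, and
localization~\cite{sd1,sd2}, but we know of no other derivation of the exact
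formulas. The method of Ref.~\cite{ngb} examines pairs of vertices. Written
out, it integrates a multinomial probability over the separation of the pair,
expresses the result as a hypergeometric function, and sums over the
eigenvalues. Here, we show that a single symmetry replaces these calculations.
The totals can be read off directly, the individual multiplicities obey a
two-term recurrence, and the only probabilities needed are binomial.

The formulas are those of Ref.~\cite{ngb}, as is the idea of counting an orbit
in its order along the circle. The symmetry is a finite form of the familiar
fact that each of several identical Poisson clocks is equally likely to ring
first. A precedent for explaining a constant of this kind combinatorially is
the work of Justicz, Scheinerman and Winkler on random intervals~\cite{jsw}.
No result from these papers is assumed.

Let $N\ge3$ vertices be placed independently and uniformly on
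$\mathbb{R}/\mathbb{Z}$, and let $0<r<1/2$. The \emph{window} of a vertex at
$x$ is the arc $(x-r,x+r)$, and the vertex is joined to all other vertices in
its window. The Laplacian $\mathcal{L}$ is the diagonal matrix of degrees
minus the adjacency matrix $(a_{uv})$. We disregard events of probability
zero, such as ties or a vertex falling on the end of an arc.

Two distinct vertices are \emph{twins} if every other vertex is adjacent to
both or to neither. They are of Type I if they are adjacent, and of Type II
otherwise. Equivalently, Type-I twins have the same closed neighborhood and
Type-II twins have the same open neighborhood. The corresponding equivalence
classes are the \emph{Type-I} and \emph{Type-II orbits}, together called
simple orbits. For twins $u,v$ of degree $d$, comparing components gives the
well-known identity~\cite{gm,ngb}
\begin{equation}
\mathcal{L}(\mathbf e_u-\mathbf e_v)=(d+a_{uv})(\mathbf e_u-\mathbf e_v),
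\end{equation}
where $\mathbf e_u$ is the unit vector at $u$. An orbit of size $n$ therefore
supplies $n-1$ independent eigenvectors, with eigenvalue $d+1$ for Type I and
$d$ for Type II. Let $E_1(k)$ and $E_2(k)$ be the expected numbers supplied
with eigenvalue $k\ge1$. Isolated vertices are counted separately, as in
Ref.~\cite{ngb}: $E_2(0)$ is the expected number of pairs of them at a
distance between $r$ and $2r$, and more distant pairs are treated later. The
totals are $T_i=\sum_kE_i(k)$.

To count orbits, fix a vertex $v$ and rotate it to $0$. The other $N-1$
vertices remain independent and uniform. Consider the arcs
\begin{equation*}
\begin{aligned}
A&=(-r,0), &\qquad B&=(0,r),\\
C&=(r,2r), &\qquad D&=(2r,3r).
\end{aligned}
\end{equation*}
For Type I we use the first three, which are disjoint when $r\le1/3$. For
Type II we use all four, which are disjoint when $r\le1/4$. A vertex in one of
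the arcs in use has a \emph{letter}, the name of its arc, and an
\emph{offset}, its distance from the left end of that arc. Listing the letters
in order of increasing offset gives a word $W$, possibly empty. The degree of
$v$ is the number of $A$'s and $B$'s in $W$.

The arcs have equal lengths. Hence, given which vertices fall in their union
and with which offsets, the letters are independent and uniform. This is the
symmetry we need:
\begin{center}
\emph{words of the same length are equally likely.}
\end{center}
In particular, changing the first letter of a word does not change its
probability.

We start with Type-I orbits. For $r\le1/3$ and $2\le k\le N$, the formulas to
be proved are
\begin{align}
E_1(k)&=\frac{N!\,r(2r)^{k-2}(1-2r)^{N-k}}{(k-1)!\,(N-k)!}\nonumber\\
&\qquad\times{}_2F_1\!\left[1,k-N,k,\tfrac{r}{1-2r}\right],\label{E1}\\
T_1&=\frac N3\left[1-(1-3r)^{N-1}\right].\label{T1}
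\end{align}

Call a vertex \emph{marked} if it has a Type-I twin in its own arc $B$. Every
Type-I orbit has exactly one unmarked member. Indeed, put one member at $0$,
so that all members have coordinates in $(-r,r)$. Two of these coordinates
differ by some $\delta<2r$. Then $1-\delta>r$, so adjacency forces $\delta<r$.
A member is therefore marked exactly when another member has a larger
coordinate. Counting Type-I eigenvalues is thus the same as counting marked
vertices.

Now let $u$ be a vertex in $B$ with offset $t$. Its window is obtained from
that of $v$ by removing the initial piece of $A$ of length $t$ and adding the
initial piece of $C$ of length $t$. So $u$ is a twin of $v$ exactly when no
$A$ or $C$ precedes it in $W$. It follows that
\begin{equation}\label{crit1}
v\text{ is marked}\iff W\text{ begins with }B.
\end{equation}
The word is nonempty with probability $1-(1-3r)^{N-1}$, and its three possible
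first letters are equally likely. This proves Eq.~\eqref{T1}.

The same criterion shows that $E_1(k)/N$ is the probability that $W$ begins
with $B$ and has degree $k-1$. Split all words of degree $k-1\ge1$ into three
classes by their first letter, and change that letter to $B$. The classes $A$
and $B$ each map bijectively onto the words of degree $k-1$ that begin with
$B$. The class $C$ maps bijectively onto the words of degree $k$ that begin
with $B$. Since the degree of $v$ is binomial,
\begin{multline}\label{rec1}
2E_1(k)+E_1(k+1)\\=N\binom{N-1}{k-1}(2r)^{k-1}(1-2r)^{N-k}.
\end{multline}
Substituting backward from $E_1(N+1)=0$ gives
\begin{multline}\label{sum1}
E_1(k)=Nr(2r)^{k-2}(1-2r)^{N-k}\\
\times\sum_{m\ge0}\binom{N-1}{k-1+m}\left(\frac{-r}{1-2r}\right)^m.
\end{multline}
This finite sum is Eq.~\eqref{E1} in different notation. The coefficient of
$x^m$ in ${}_2F_1[1,b,c,x]$ is by definition $\prod_{i=0}^{m-1}(b+i)/(c+i)$,
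so for $0\le j\le n$ we have, term by term,
\begin{multline}\label{hyp}
\sum_{m\ge0}\binom{n}{j+m}(-x)^m\\
=\binom nj\,{}_2F_1[1,j-n,j+1,x].
\end{multline}
Taking $n=N-1$ and $j=k-1$ completes the proof.

We turn to Type-II orbits. For $r\le1/4$ and $0\le k\le N-2$, the formulas are
\begin{align}
E_2(k)&=\frac{N!\,r^{k+1}(1-3r)^{N-2-k}}{(k+1)!\,(N-2-k)!}\nonumber\\
&\quad\times{}_2F_1\!\left[1,k+2-N,k+2,\tfrac{r}{1-3r}\right],\label{E2}\\
T_2&=\frac N2\left[(1-2r)^{N-1}-(1-4r)^{N-1}\right].\label{T2}
\end{align}

Among three neighbors of a vertex, two lie on the same side of it and are
adjacent. A Type-II orbit of positive degree therefore has at most two
members. If it has two, they are nonadjacent and share a neighbor, so their
distance is between $r$ and $2r$. Consequently $E_2(k)$ counts the pairs of
twins of degree $k$ at such a distance, for $k\ge1$ as well as for $k=0$.
Since $2r\le1/2$, exactly one member of each pair lies in the arc $C$ of the
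other.

Use the four-letter word, and let $u$ be a vertex in $C$ with offset $t$. Its
window is $(t,2r+t)$. Its neighbors are thus the $B$'s after it in $W$, the
other $C$'s, and the $D$'s before it. The neighbors of $v$ are all the $A$'s
and $B$'s. These two sets agree exactly when there is no $A$, there is no
other $C$, and nothing precedes $u$. Hence $v$ has at most one twin in $C$,
and
\begin{equation}\label{crit2}
v\text{ has a twin in }C\iff W=Cw,
\end{equation}
where $w$ is any word in the letters $B,D$, possibly empty. The eigenvalue is
the number of $B$'s in $w$.

Changing the first letter of $Cw$ to $B$ or to $D$ produces every nonempty
word in $B,D$ exactly once. These words have total probability
$(1-2r)^{N-1}-(1-4r)^{N-1}$, which proves Eq.~\eqref{T2}. Those with exactly
$k+1$ letters $B$ are the words $Bw$ in which $w$ has $k$ of them and the
words $Dw$ in which $w$ has $k+1$. One of these occurs exactly when $k+1$
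vertices fall in $B$ and the rest avoid $A\cup B\cup C$. Therefore
\begin{multline}\label{rec2}
E_2(k)+E_2(k+1)\\=N\binom{N-1}{k+1}r^{k+1}(1-3r)^{N-2-k}.
\end{multline}
Substituting backward from $E_2(N-1)=0$ gives
\begin{multline*}
E_2(k)=Nr^{k+1}(1-3r)^{N-2-k}\\
\times\sum_{m\ge0}\binom{N-1}{k+1+m}\left(\frac{-r}{1-3r}\right)^m,
\end{multline*}
and Eq.~\eqref{hyp} with $n=N-1$ and $j=k+1$ turns this into Eq.~\eqref{E2}.

The last exact formula of Ref.~\cite{ngb} concerns a ``condensate'' of extra
zero eigenvalues, attributed to pairs of isolated vertices more than $2r$
apart. For $r\le1/4$ it reads
\begin{equation}\label{E0}
E_*(0)=(N-1)(1-4r)^{N-1}.
\end{equation}
A counting convention, not spelled out there, is needed, because the vectors
$\mathbf e_u-\mathbf e_v$ of all such pairs are in general dependent. We count
only pairs formed by a vertex and its successor on the circle, and we omit the
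pair that starts at the vertex labeled $N$. The $N-1$ candidate pairs form a
path, so their vectors are independent. Equation~\eqref{E0} holds with this
convention. It is not the full multiplicity of zero, which is the number of
components.

To prove it, let $0<y_1<\dots<y_{N-1}<1$ be the positions of the vertices
other than $v$, a uniform point of this simplex. The vertex $v$ and its
successor are isolated and more than $2r$ apart exactly when
\begin{equation*}
y_1>2r,\qquad y_2>y_1+r,\qquad y_{N-1}<1-r.
\end{equation*}
Move the successor forward by $r$, a standard device for random
spacings~\cite{feller}. This translates the region onto
$3r<y_1<\dots<y_{N-1}<1-r$, which is the event that the four-letter word is
empty. Its probability is $(1-4r)^{N-1}$, and Eq.~\eqref{E0} follows.

The word also locates the center of the Type-I peaks when $r\le1/3$. Given
that the three-letter word has length $m$ and begins with $B$, the eigenvalue
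has mean $2+\frac23(m-1)$. The length has mean $3r(N-1)$ and, when positive,
is independent of the first letter. Hence
\begin{equation}
\frac{1}{T_1}\sum_k kE_1(k)=\frac43+\frac{2r(N-1)}{1-(1-3r)^{N-1}}.
\end{equation}
For $N=100$ and $r=0.1$ this is about $21.1$, in agreement with the center
near $21$ seen numerically in Ref.~\cite{ngb}.

Next consider the intensive limit, in which $N\to\infty$ with $r$ fixed. For
every $0<r<1/2$,
\begin{equation}\label{intensive}
\frac{T_1}{N}\to\frac13,\qquad \frac{T_2}{N}\to0.
\end{equation}
The restriction on $r$ is necessary, since the graph is complete for
$r\ge1/2$. For $r\le1/4$ the limits are immediate from Eqs.~\eqref{T1}
and~\eqref{T2}. To cover the whole range we shorten the arcs to length
$s=\min(r,1-2r)\le1/3$.

Let $G$ be the event that all gaps between successive vertices are shorter
than $s/2$. It fails with probability at most $N(1-s/2)^{N-1}$. None of our
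counts exceeds $N^2$, so its failure contributes an exponentially small amount
to each expectation. On $G$, every open arc of length $s$ contains at least
two vertices. If $v$ is at $0$ and $u$ is at $t\in[s,1/2]$, the open arc from
$\max(r,t-r)$ to $\min(t+r,1-r)$ lies inside the window of $u$ and outside
that of $v$. Its length is
\begin{equation*}
\min(t,\,1-t,\,2r,\,1-2r)\ge s,
\end{equation*}
so it contains a third vertex, adjacent to $u$ and not to $v$. On $G$, then,
twins are always at distance less than $s\le r$. In particular none are of
Type II, which gives the second limit.

Now replace $A$, $B$ and $C$ by their initial pieces of length $s$, which are
disjoint, and define the word and the marks using these. The proof of
Eq.~\eqref{crit1} is unchanged, so a vertex is marked with probability
$\frac13[1-(1-3s)^{N-1}]$. On $G$ the members of an orbit are at mutual
distances less than $s\le1/3$. The earlier argument, with $s$ in place of $r$,
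shows that exactly one of them is unmarked. This gives the first limit.

In the extensive limit, $N\to\infty$ with $z=Nr>0$ fixed, Eqs.~\eqref{T1},
\eqref{T2} and~\eqref{E0} apply for all large $N$. The fractions $T_1/N$,
$T_2/N$ and $E_*(0)/N$ tend to
\begin{equation*}
f_1=\frac{1-e^{-3z}}3,\quad f_2=\frac{e^{-2z}-e^{-4z}}2,\quad f_*=e^{-4z}.
\end{equation*}
As $z\to\infty$ these approach $1/3$, $0$ and $0$. The fraction $f_2$ is
largest at $z=\frac12\ln2$. As $z\to0$ we have $f_*\to1$, while $f_1/(1-f_*)$
and $f_2/(1-f_*)$ both tend to $1/4$.

The three fractions may be added. No vertex $v$ has both a Type-I twin $u$ and
a Type-II twin $u'$, for $u'$ would be adjacent to $u$ and hence to $v$.
Eigenvectors from different orbits therefore have disjoint supports. The
isolated pairs that we have counted are distinct pairs of successive vertices,
so their vectors satisfy at most one independent linear relation. The expected
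fraction of integer eigenvalues thus has lower limit at least
\begin{equation}
f_1+f_2+f_*=\frac13+e^{-3z}\left(\cosh z-\frac13\right)>\frac13 .
\end{equation}

The summary of Ref.~\cite{ngb} speaks of more than a third in the intensive
limit as well. Its calculation, like Eq.~\eqref{intensive}, gives exactly a
third from simple orbits, and we do not claim a strict excess in that limit.
Its observations on other sources of integer eigenvalues and on higher
dimensions rest on numerical and approximate arguments, and are not treated
here.

In summary, the exact counts of simple orbits on the circle, for $r\le1/3$ in
Type I and $r\le1/4$ in Type II, follow from changing one letter of a random
word. This also explains their form. The factors $1/3$ and $1/2$ in the totals
come from three and two equally likely first letters, and the hypergeometric
functions are the solutions of the two-term recurrences~\eqref{rec1}
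and~\eqref{rec2}.

\end{document}
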